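\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Stabilizing open shop scheduling games with arbitrary processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cooperative games arising from open shops with an initial schedule and arbitrary processing times and weights. The waiting cost of a player is her weight times a common non-decreasing function of her completion time, and a coalition may rearrange operations as long as no outsider gets more work ahead of her on any machine. Such games can have an empty core. We show that the core is non-empty once the grand coalition gets a head start of $O(m^2\log^4 2m)$ times the longest operation, where $m$ is the number of machines. The bound does not depend on the number of players, the weights or the cost function. For linear costs it amounts to a subsidy of the same size per unit of weight. Finally, we show that for $m\ge 6$ this subsidy is optimal in the worst case, up to a factor that depends only on $m$.
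\end{abstract}

\section{Introduction}
In an open shop \citep{gs76} every job needs one operation on each of $m$ machines. Its operations can be carried out in any order, but not at the same time. When the jobs belong to different players and an initial schedule is in place, a better schedule delays some players for the benefit of others. The savings then have to be divided so that no coalition can do better on its own.

This question goes back to \citet{cpt89}, who show that such a division always exists for one machine and linear costs. With several machines it may fail to exist, as \citet{s06} shows for the parallel machine games of \citet{hks99}. \citet{acs21} introduce open shop scheduling games and prove that they are balanced when all processing times are equal and all weights are equal. The journal version of their paper also has a counterexample for general open shops. This leaves open whether general open shops are far from being stable, or only miss stability by a little.

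We show that they miss it by an amount of time that does not grow with the number of players. Let $\bar p$ be the longest processing time, and let player $i$ pay $\alpha_i\varphi(C_i)$ for leaving at time $C_i$, where $\alpha_i>0$ and $\varphi$ is non-decreasing and common to all players. Suppose that coalitions cannot increase the work ahead of an outsider. Our main result, Theorem~\ref{teo:core}, says that the core is non-empty if the grand coalition may start $\gamma(m)\bar p$ time units early, where $\gamma(m)=O(m^2\log^4 2m)$. For linear costs this is a subsidy of $\gamma(m)\bar p\sum_i\alpha_i$, so it bounds the cost of stability \citep{betal09} and gives an approximate core in the spirit of \citet{ss66}. If $m$ is fixed and processing times and weights lie in fixed positive ranges, the total waiting cost of $n$ players has order $n^2$ and the subsidy is $O(n)$. A subsidy of order $n$ can be necessary with six machines, equal weights and $\bar p=2$.

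The allocation comes from the dual prices of a linear program, as in \citet{o75}. The difficulty is to find a real schedule that pays for it. In Theorem~\ref{teo:dom} we show that every fractional schedule is matched by a real one that has completed at least as much weight at all times, after a delay of $\gamma(m)\bar p$. For fixed $m$ this also gives a polynomial algorithm for the weighted sum of completion times with an absolute error of $\gamma(m)\bar p$ per unit of weight. Absolute errors independent of $n$ are classical for the makespan (\citealp{b81}; \citealp{s95}), whereas the worst-case guarantees we know for the weighted sum in general open shops are multiplicative (see \citealp{qs02}).

Our rounding uses the floating variable method of \citet{bf81}, the bit-by-bit reduction of \citet{lsv86} and a selection theorem of \citet{bg81}. Laminar constraints have been treated by iterative rounding in \citet{bkknp13}, and \citet{nrs18} round fractional orderings of numbers with bounded errors in all partial sums. For vectors, the tree example of \citet[Theorem~1.5]{bjmss22} shows that bounded errors are impossible if each vector has to go to a place where it has positive mass. We therefore repair the errors by moving other jobs.

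The paper proceeds as follows. Section~\ref{sec:problems} presents open shop problems and their fractional schedules, and Section~\ref{sec:games} defines the games. Section~\ref{sec:round} rounds fractional schedules. Section~\ref{sec:core} contains the main result, and Section~\ref{sec:lower} shows that the subsidy is needed.

\section{Open shop scheduling problems}\label{sec:problems}
Let $N$ be a set of $n$ jobs, or players, and $M$ a set of $m$ machines. The operation $(i,j)$ of job $i$ on machine $j$ takes $p_i^j>0$ time units. We write $p_i=(p_i^j)_{j\in M}$ and $\bar p=\max_{i,j}p_i^j$. A \emph{schedule} gives every operation a non-negative starting time. Operations are not interrupted, and two operations of the same job or of the same machine do not overlap. We denote the set of schedules by $\mathcal S$, and by $C_i(s)$ the time at which the last operation of $i$ ends in $s$.

The waiting cost of player $i$ is $c_i(s)=\alpha_i\varphi(C_i(s))$, where $\alpha_i>0$ and $\varphi:\mathbb R\to\mathbb R$ is non-decreasing. The usual linear costs correspond to $\varphi(t)=t$. Discounted costs and penalties for missing a common due date are other examples. For $T\subseteq N$ we put $c_T(s)=\sum_{i\in T}c_i(s)$ and $\alpha(T)=\sum_{i\in T}\alpha_i$. By changing the unit of time, we assume $\bar p=1$ in this section, in Section~\ref{sec:round} and in the proofs of Section~\ref{sec:core}.

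A \emph{fractional schedule} $y$ consists of non-decreasing functions $y_i:\mathbb Z\to[0,1]$, with $y_i(t)=0$ for $t\le0$ and $y_i(t)=1$ for $t\ge n$, such that
\begin{equation}\label{eq:cap}
\sum_{i\in N}p_i^j\,y_i(t)\le t\qquad\text{for all } j\in M \text{ and } t\ge1.
\end{equation}
We call $y_i(t)-y_i(t-1)$ the \emph{mass} of job $i$ at \emph{date} $t$. The weight completed by date $t$ is $W_y(t)=\sum_i\alpha_iy_i(t)$, and we write $\Delta_y(t)=W_y(t)-W_y(t-1)$.

Condition \eqref{eq:cap} ignores that the operations of a job cannot overlap. The standard analysis of greedy open shop schedules (see \citealp{ssw94}) shows that little is lost in this way.

\begin{lemma}\label{lem:list}
Let $t_i$, $i\in N$, and $R$ satisfy $\sum_{l:\,t_l\le t_i}p_l^j\le t_i+R$ for all $i\in N$ and $j\in M$. Then there is $s\in\mathcal S$ with $C_i(s)\le t_i+R+2(m-1)$ for all $i\in N$.
\end{lemma}

\begin{proof}
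List the jobs by non-decreasing $t_i$. Whenever a machine is free, start on it the first job of the list that still needs it and is not being processed, if there is one. Consider the time before $(i,j)$ is completed. Machine $j$ spends at most $t_i+R$ of it on $i$ and the jobs listed before $i$. At any other moment, either $j$ is idle and $i$ is being processed elsewhere, or $j$ works on an operation that began while $i$ was being processed elsewhere. Such a moment lies within two time units after the start of one of the other $m-1$ operations of $i$.
\end{proof}

Next, we show that heavy jobs can be assumed to have mass only where weight is being completed quickly.

\begin{lemma}\label{lem:eff}
For every fractional schedule $y^0$ there is a fractional schedule $y$ with $W_y\ge W_{y^0}$ such that
\begin{enumerate}[(i)]
\item $\Delta_y(t)$ is non-increasing for $t\ge1$;
\item $\alpha_i\le\Delta_y(\max\{t-1,1\})$ whenever $i$ has positive mass at date $t$.
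\end{enumerate}
\end{lemma}

\begin{proof}
Among the fractional schedules with $W_y\ge W_{y^0}$, take one that maximizes $\sum_{t=1}^nW_y(t)$. If $\Delta_y(t)<\Delta_y(t+1)$ for some $t\geq 1$, replace the vector $y(t)$ by $\frac12(y(t-1)+y(t+1))$. This preserves \eqref{eq:cap} and increases $W_y(t)$, which is impossible. So (i) holds.

Let $i$ have positive mass at date $t\ge2$. For small $\varepsilon>0$, replace $y(t-1)$ by $(1-\varepsilon)y(t-1)+\varepsilon y(t-2)$ and add $\varepsilon$ to its $i$-th coordinate. The functions remain non-decreasing, and the left side of \eqref{eq:cap} at $t-1$ is at most $(1-\varepsilon)(t-1)+\varepsilon(t-2)+\varepsilon=t-1$. Since $W_y(t-1)$ changes by $\varepsilon(\alpha_i-\Delta_y(t-1))$, we get $\alpha_i\le\Delta_y(t-1)\le\Delta_y(1)$. If all the mass of $i$ is at date $1$, then $\alpha_i\le W_y(1)=\Delta_y(1)$. This proves (ii).
\end{proof}

\section{Open shop scheduling games}\label{sec:games}
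Fix an initial schedule $s_0\in\mathcal S$. Each coalition $T$ has a set $\mathcal{AS}(T)\subseteq\mathcal S$ of admissible schedules, with $s_0\in\mathcal{AS}(T)$ and $\mathcal{AS}(N)=\mathcal S$. The \emph{open shop scheduling game} $(N,v)$ is given by
\[
v(T)=c_T(s_0)-\inf_{s\in\mathcal{AS}(T)}c_T(s).
\]
Let $P_i^j(s)$ be the total processing time of the operations that precede $(i,j)$ on machine $j$ in $s$. Our only assumption is that every $s\in\mathcal{AS}(T)$ satisfies
\begin{equation}\label{eq:adm}
P_i^j(s)\le P_i^j(s_0)\qquad\text{for all } i\in N\setminus T\text{ and } j\in M.
\end{equation}
This holds under the usual requirement that outsiders keep their sets of predecessors, with or without further conditions on their starting or completion times. It also allows members of $T$ to jump over outsiders.

Under \eqref{eq:adm} the players can be viewed as owners of machine time. Let machine $j$ process its operations in the initial order, from time $0$ and without idle time, and let $e_i^j(t)$ be the amount of $(i,j)$ processed by time $t$. Clearly $\sum_{i\in N}e_i^j(t)\le t$.

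\begin{lemma}\label{lem:endow}
For all $T\subseteq N$, $s\in\mathcal{AS}(T)$, $j\in M$ and $t\ge0$,
\[
\sum_{i\in T:\,C_i(s)\le t}p_i^j\le\sum_{i\in T}e_i^j(t).
\]
\end{lemma}

\begin{proof}
Remove the idle time of machine $j$ in $s$, which delays no operation. The total work done by time $t$ is then $\sum_{i\in N}e_i^j(t)$. By \eqref{eq:adm}, each outsider $i$ receives at least $e_i^j(t)$ of it.
\end{proof}

For $x\in\mathbb R^N$ let $x(T)=\sum_{i\in T}x_i$. The \emph{core} of a game $(N,v)$ is the set of all $x$ with $x(N)=v(N)$ and $x(T)\ge v(T)$ for every $T\subset N$. The game with \emph{head start} $h\ge0$ is the one in which the machines open at time $-h$ if all players cooperate. That is, $v_h(T)=v(T)$ for $T\ne N$, and
\[
v_h(N)=c_N(s_0)-\min_{s\in\mathcal S}\sum_{i\in N}\alpha_i\varphi(C_i(s)-h).
\]
For linear costs $v_h(N)=v(N)+h\,\alpha(N)$, so a head start is the same as a subsidy.

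\section{Rounding fractional schedules}\label{sec:round}
We first work with vectors. Let $d\ge2$ and $B=[-1,1]^d$, and let $\|\cdot\|$ be the maximum norm. Consider vectors $v_1,\dots,v_r\in B$, whose indices we call \emph{positions}.

A \emph{test} $\Gamma$ consists of $k_\Gamma\ge 1$ homogeneous linear equations in $\xi\in\mathbb R^r$ and a coefficient $\lambda_a^\Gamma\ge0$ for each position $a$. A sign vector $\chi\in\{-1,1\}^r$ \emph{passes} $\Gamma$ if the equations have a solution $\xi\in[-1,1]^r$ with $\sum_{a:\,\xi_a\ne\chi_a}\lambda_a^\Gamma\le1$. The \emph{burden} of a finite family of tests at $a$ is $\sum_\Gamma k_\Gamma\lambda_a^\Gamma$. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{lemma}\label{lem:signs}
Let the positions be split into pairs. Take a family of tests with burden at most $1/4$ at every position, and a laminar family $\mathcal L$ of non-empty sets of positions in which each position lies in at most $2^w$ members, $w\in\mathbb N$. Then there is a sign vector $\chi$, with opposite signs on each pair, that passes all the tests and satisfies
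\[
\Big\|\sum_{a\in I}\chi_av_a\Big\|\le24d(w+1)^2\qquad\text{for all } I\in\mathcal L.
\]
\end{lemma}

\begin{proof}
The \emph{depth} $\delta<2^w$ of $I\in\mathcal L$ is the number of members that strictly contain it. If $\delta\ge1$ and $2^b$ is the largest power of two dividing $\delta$, let $I^*$ be the member of depth $\delta-2^b$ that contains $I$. Put $q=12d(w+1)$.

We move a vector $\xi\in[-1,1]^r$, opposite on each pair, starting from $\xi=0$. Let $F=\{a:|\xi_a|<1\}$. A test $\Gamma$ is \emph{active} if $\sum_{a\in F}\lambda_a^\Gamma>1$. A set $I\in\mathcal L$ is \emph{heavy} if $|F\cap I|>q$. It is \emph{active} if it is heavy and either has depth $0$ or satisfies $|F\cap(I^*\setminus I)|>q$. With an active set $I$ we associate the $d$ equations $\sum_{a\in I}\xi_av_a=0$.

Suppose $F\ne\emptyset$. By the bound on the burden, the active tests have fewer than $|F|/4$ equations. At most $|F|/q$ active sets have depth $0$. To count the others, fix $b$ and consider the forest of heavy sets whose depth is divisible by $2^b$. Its leaves are disjoint, so there are at most $|F|/q$ of them, and at most $2|F|/q$ nodes have a sibling. If an active set $I$ has depth an odd multiple of $2^b$, its parent is $I^*$. For those $I$ that have no sibling the sets $I^*\setminus I$ are disjoint, so there are at most $|F|/q$ of them. In total the active sets have at most $d(3w+1)|F|/q\le|F|/4$ equations.

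There are thus fewer active equations than pairs in $F$. Replace $\xi$ by a vertex of the polytope of vectors in $[-1,1]^r$ that are opposite on each pair, agree with $\xi$ outside $F$ and satisfy the active equations. Then $F$ shrinks strictly. Nothing inactive becomes active again, so $\xi$ always belongs to the current polytope, and we end with a sign vector $\chi$. The first iterate at which a test is inactive shows that $\chi$ passes it.

Let $o(I)$ be the diameter of the set of values taken by $\sum_{a\in I}\xi_av_a$. This sum is zero up to the first iterate at which $I$ is inactive. From then on, at most $q$ coordinates move in $I$, or at most $q$ move in $I^*\setminus I$. Hence $o(I)\le2q$ or $o(I)\le o(I^*)+2q$. Passing from $I$ to $I^*$ removes a one from the binary expansion of the depth, so $o(I)\le2q(w+1)$.
\end{proof}

We use three published facts. Let $K\subset\mathbb R^d$ be a convex body with centroid $g$.
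\begin{enumerate}[(a)]
\item Every closed half-space containing $g$ contains at least $1/e$ of the volume of $K$ \citep{g60}.
\item $-(K-g)\subseteq d(K-g)$ (Minkowski's inclusion; see \citealp{s14}).
\item If $S_1,S_2,\dots$ are finite subsets of the unit ball $Q$ of a norm on $\mathbb R^d$ and $0\in\conv S_i$ for all $i$, one can choose a vector from each $S_i$ so that all partial sums lie in $2dQ$ \citep{bg81}.
\end{enumerate}

\begin{lemma}\label{lem:geo}
If $K'\subseteq K$ is a convex body with $\vol K'\ge\frac56\vol K$, then $g+\frac1{4d^2}(K-K)\subseteq K'$.
\end{lemma}

\begin{proof}
Assume $g=0$. Let $\psi\ne0$ be a linear functional whose maximum $\mu$ on $K$ is attained at $u$. The homothety with center $u$ and ratio $1-\frac1{2d}$ maps $K\cap\{\psi\ge0\}$ into $K\cap\{\psi\ge\frac\mu{2d}\}$. By (a), the latter set has at least $\frac1{2e}>\frac16$ of the volume of $K$, so it meets $K'$. By (b), $\psi\le2d\mu$ on $K-K$. The inclusion follows by separation.
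\end{proof}

The next proposition is the main technical step. The sign vector selects the vectors with $\chi_a=1$, and we relocate them so that they follow half of the original partial sums. The idea is to cut the sequence into pieces that each span most of its convex hull. Every such piece contains vectors with which an accumulated error can be repaired. Inside a piece the hull is smaller, which limits the depth of the recursion.

\begin{proposition}\label{pro:reloc}
There is an absolute constant $c$ with the following property. For all $v_1,\dots,v_r\in B$ there are a family of tests with burden at most $1/8$ at every position, and a laminar family $\mathcal L$ in which each position lies in at most $cd\log^2d$ members, such that the following holds. If $\chi$ passes the tests and $\|\sum_{a\in I}\chi_av_a\|\le\beta$ for all $I\in\mathcal L$, then there is a map $\tau:\{a:\chi_a=1\}\to\{1,\dots,r\}$ with
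\[
\Big\|\sum_{a:\,\chi_a=1,\ \tau(a)\le z}v_a-\frac12\sum_{a\le z}v_a\Big\|\le cd(\log^2d)(\beta+d)\qquad\text{for } z=0,\dots,r.
\]
\end{proposition}

\begin{proof}
For an integer $\ell\ge2$ put $\ell_k=2^k\ell$, $L_k=2^{\ell_k}$ and $\rho_k=1/L_k$ for $k\ge0$. For $k\ge1$ put
\[
G_k=8d\ell_k,\qquad q_k=2^{k+2}G_k\,(G_1\cdots G_k),\qquad A_k=4\ell_kq_k.
\]
We choose $\ell=O(\log d)$ so that
\begin{equation}\label{eq:par}
L_{k-1}\ge64d^3G_{k+1}^2A_{k+1}\qquad\text{for all } k\ge1.
\end{equation}
This is possible because the binary logarithm of the left side is $2^{k-1}\ell$, while that of the right side is $O(k^2+k\log(d\ell))$. For a set $I$ of positions let $H(I)=\conv(\{0\}\cup\{v_a:a\in I\})$.

\medskip
\noindent\textit{Step 1: Tasks.}
A \emph{task} is a set $Z\subseteq\{0,\dots,r\}$ with at least two elements, together with a \emph{stage} $k\ge1$. Its interval is the set of positions $I(Z)=(\min Z,\max Z]$. Its \emph{gaps} are the intervals $(z,z']$ between consecutive elements of $Z$. When a task is fixed, we write $L,\rho,q$ for $L_k,\rho_k,q_k$, and
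\[
K=H(I(Z))+\rho B,\qquad D=H(I(Z))-H(I(Z)),\qquad Q=K-K=D+2\rho B.
\]
An interval $J\subseteq I(Z)$ is \emph{rich} if $\vol(H(J)+\rho B)\ge\frac56\vol K$.

Put $z_0=\min Z$. As long as possible, let $z_{l+1}$ be the least element of $Z$ above $z_l$ for which $(z_l,z_{l+1}]$ is rich. This gives $z_0<\dots<z_{\bar l}$ with $\bar l\ge1$. Let $Z_l=Z\cap[z_l,z_{l+1})$ for $l<\bar l$, and $Z_{\bar l}=Z\cap[z_{\bar l},r]$. Let $U=\lfloor\bar l/L^2\rfloor$, $\bar z_u=z_{uL^2}$ and $Y=\{\bar z_0,\dots,\bar z_U\}$. The intervals $(\bar z_{u-1},\bar z_u]$, $1\le u\le U$, are the \emph{blocks}. We divide each block into $L$ \emph{units}, each made of $L$ consecutive intervals $(z_l,z_{l+1}]$.

The \emph{children} of the task are the sets $Z_l$ with stage $k$ and the set $Y$ with stage $k+1$, omitting singletons. All of them have fewer elements than $Z$. Starting from $\{0,\dots,r\}$ with stage $1$, we obtain a finite tree of tasks.

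The intervals of the children $Z_l$ are disjoint, and none of them is rich. Since $\rho B\subseteq K\subseteq(1+\rho)B$, a descending chain of tasks of stage $k$ has at most $1+d\log(1+L_k)/\log(6/5)\le G_k$ members. By induction on $k$, each position lies in the intervals of at most $G_1\cdots G_k$ tasks of stage $k$.

\medskip
\noindent\textit{Step 2: Tests.}
Fix a task. Its \emph{runs} are the intervals $(z_{2^bi},z_{2^b(i+1)}]$ with $0\le b\le2\ell_k$, $i\ge0$ and $2^b(i+1)\le\bar l$, together with $I(Y)$ if $U\ge1$. For each run $I$ we introduce a test with the $d$ equations $\sum_{a\in I}\xi_av_a=0$ and coefficient $1/q$ on $I$. Here and below, coefficients that are not specified are zero. Let
\[
E(z)=\frac12\sum_{a\le z}\chi_av_a,
\]
which is the error at $z$ before any relocation. If $\chi$ passes these tests, then
\begin{equation}\label{eq:run}
E(z')-E(z)\in qD\qquad\text{for every run }(z,z'].
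\end{equation}

Let $g$ be the centroid of $K$, and choose $b_1,\dots,b_d\in Q$ with determinant of largest absolute value. By Cramer's rule, every point of $Q$ has coordinates in $[-1,1]$ in this basis. Let $b\in\{\pm b_1,\dots,\pm b_d\}$. By Lemma~\ref{lem:geo}, for each interval $J=(z_l,z_{l+1}]$ we can write
\[
g+\frac{b}{4d^2}=\sum_{a\in J}\theta_av_a+r_J,\qquad\theta_a\ge0,\quad\theta_J:=1-\sum_{a\in J}\theta_a\ge0,\quad r_J\in\rho B.
\]
For $a\in J$ put $w_a=v_a+r_J-g\in Q$. All these quantities depend on $b$. For each unit $V$ we introduce a test with coefficient $1/(2dq)$ on $V$ and the $2d^2$ equations
\[
\sum_{a\in V}\xi_a\theta_aw_a=0\qquad\text{for all } b\in\{\pm b_1,\dots,\pm b_d\}.
\]

The tests of one task have burden at most $(2\ell_k+3)d/q_k\le G_k/(2q_k)$. So the total burden is at most $\sum_{k\ge1}2^{-k-3}=1/8$. Let $\mathcal L$ consist of the runs of all tasks of stage $1$. It is laminar, and each position lies in at most $G_1(2\ell_1+2)=O(d\log^2d)$ members. From now on, $\chi$ is as in the statement.

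\medskip
\noindent\textit{Step 3: Every unit offers all directions.}
For a unit $V$ let $O(V)=\{0\}\cup\{v_a:a\in V,\ \chi_a=1\}$, and put $\varepsilon=1/(16d^3)$. We claim that $g+\varepsilon Q\subseteq\conv O(V)+\rho B$.

Since $\chi$ passes the test of $V$, we have $\sum_{a\in V}\chi_a\theta_aw_a\in4dqQ$. Moreover, $\sum_{a\in J}\theta_aw_a+\theta_J(r_J-g)=b/(4d^2)$ for each of the $L$ intervals $J$ of $V$. Adding up,
\[
\sum_{a\in V}(1+\chi_a)\theta_aw_a+\sum_J\theta_J(r_J-g)\in\frac{L}{4d^2}\,b+4dqQ.
\]
The left side is a non-negative combination of points of $O(V)+\rho B-g$, with coefficients adding up to at most $2L$. Let $\psi$ be a linear functional with maximum $1$ on $Q$, and choose $b$ with $\psi(b)\ge1/d$. By \eqref{eq:par}, $L\ge32d^4q$, so $\psi$ is at least $L/(8d^3)$ on the right side. Hence $\psi\ge\varepsilon$ at some point of $O(V)+\rho B-g$, and the claim follows by separation. In particular, any two units $V,V'$ of the task satisfy
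\begin{equation}\label{eq:supply}
\varepsilon Q\subseteq\conv\big(O(V')-O(V)\big)+2\rho B.
\end{equation}

\medskip
\noindent\textit{Step 4: Exchanges.}
Initially each selected vector is at its own position, and no position is marked. Let $V$ and $V'$ be units without marks, with $V$ to the left of $V'$. An \emph{exchange} chooses $o\in O(V)$ and $o'\in O(V')$, swaps them, and marks their positions $a$ and $a'$. The option $0$ is a dummy vector located at the first position of its unit. Since the units have no marks, both vectors are still in place. The exchange adds $o'-o\in D$ to the partial sums at all $z$ with $a\le z<a'$, and we say that it is \emph{open} at these $z$.

We process a task $Z$ by processing $Y$, then making exchanges between units of $Z$, and then processing the sets $Z_l$. Let $X_Z(z)$ be the change in the partial sum at $z$ caused by all of this, and put
\[
F_Z(z)=E(z)-E(\min Z)+X_Z(z).
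\]
Note that $X_Z(z)=0$ unless $\min Z<z<\max Z$. For singletons nothing is done. Let $\eta(Z)\le G_k$ be the number of members of the longest chain of tasks of stage $k$ that descends from $Z$, including $Z$. We prove the following by induction on $|Z|$.

\smallskip
\noindent\textit{Claim.} If $I(Z)$ has at most one mark, then $Z$ can be processed so that each gap of $Z$ ends up with at most one mark and
\begin{equation}\label{eq:claim}
F_Z(z)\in\eta(Z)\Big(A_kD+\frac{\rho_{k-1}}{G_k}B\Big)\qquad\text{for all } z\in Z.
\end{equation}

After $Y$ has been processed, each block has at most one mark, and so does $(\bar z_U,\max Z]$. Put $f_u=F_Y(\bar z_u)$ and $\Lambda=G_{k+1}A_{k+1}$. By the claim for $Y$, we have $f_u\in\Lambda D+\rho B\subseteq\Lambda Q$. The function $X_Y$ changes only at marks, each time by an element of $D$. Together with \eqref{eq:run}, this gives
\begin{equation}\label{eq:f}
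f_0=0,\qquad f_U\in qD,\qquad f_{u+1}-f_u\in(q+1)D.
\end{equation}

Let $\nu=L/4$, so that $\nu\ge\Lambda/\varepsilon$ by \eqref{eq:par}. In each block take $2\nu$ units without marks and number them from left to right. For $0<u<U$ we make $\nu$ exchanges \emph{across} $\bar z_u$. The $i$-th of them uses unit $2i$ of the block that ends at $\bar z_u$ and unit $2i-1$ of the next block.

Consider one of these exchanges, with units $V,V'$. We scale \eqref{eq:supply} by $\Lambda/(\nu\varepsilon)\le1$ and use $0\in O(V')-O(V)$. This gives $\mu\in\conv(O(V')-O(V))$ with
\[
\|\mu+f_u/\nu\|\le32d^3\Lambda\rho/\nu.
\]
The set $O(V')-O(V)-\mu$ lies in $2Q$ and has $0$ in its convex hull. Order the exchanges by $u$ and then by $i$. By (c), we can choose their options so that the sum of $o'-o-\mu$ over any set of consecutive exchanges lies in $8dQ$. Let $X(z)$ be the change caused by these exchanges.

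Each unit now has at most one mark, and hence so does each of the intervals $(z_l,z_{l+1}]$ and $(z_{\bar l},\max Z]$. We can therefore process the sets $Z_l$. A gap of $Z$ is either a gap of some $Z_l$ or receives no further mark, which proves the assertion on marks.

\medskip
\noindent\textit{Step 5: The error.}
Let $z\in Z_l$ and $u=\lfloor l/L^2\rfloor$. Then
\begin{equation}\label{eq:dec}
F_Z(z)=F_{Z_l}(z)+\big[E(z_l)-E(\bar z_u)\big]+\big[X_Y(z)-X_Y(\bar z_u)\big]+\big[f_u+X(z)\big].
\end{equation}
The interval $(\bar z_u,z_l]$ is a disjoint union of at most $2\ell_k$ runs, so the first bracket lies in $2\ell_kqD$. The second lies in $D$. If $u=U$, the third equals $f_U\in qD$.

Suppose $u<U$. Put $f'_{u+1}=f_{u+1}$ if $u+1<U$, and $f'_U=0$. There are $i'$ and $i\in\{i',i'+1\}$ in $\{0,\dots,\nu\}$ such that the exchanges open at $z$ are the last $\nu-i$ across $\bar z_u$ and the first $i'$ across $\bar z_{u+1}$. (There are none across $\bar z_0$ or $\bar z_U$, in agreement with $f_0=f'_U=0$.) They are consecutive, and there are at most $\nu$ of them. Hence
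\begin{equation}\label{eq:third}
f_u+X(z)\in\frac{i'}{\nu}\,(f_u-f'_{u+1})+\frac{i-i'}{\nu}\,f_u+8dQ+32d^3\Lambda\rho B.
\end{equation}
Here $f_u-f'_{u+1}\in(2q+1)D$ by \eqref{eq:f}, and $f_u/\nu\in Q$. So in all cases the three brackets of \eqref{eq:dec} add up to a point of
\[
(2\ell_kq+2q+8d+3)D+50d^3\Lambda\rho B\ \subseteq\ A_kD+\frac{\rho_{k-1}}{G_k}B,
\]
where we used \eqref{eq:par} and $\rho_k=\rho_{k-1}/L_{k-1}$. The claim for $Z_l$ now gives \eqref{eq:claim}.

Finally, we estimate \eqref{eq:dec} again for tasks of stage $1$. Now $E$ changes by at most $\beta/2$ over each run, and $D\subseteq2B$, $Q\subseteq4B$. The first two brackets have norms at most $\ell_1\beta$ and $2$. Since $\|f_U\|\le\beta/2$ and $\|f_u-f'_{u+1}\|\le\beta+2$, by \eqref{eq:third} the third has norm at most $\beta+2+4(8d+1)+1$. Summing along a chain of at most $G_1$ tasks, the final error at any $z\in\{0,\dots,r\}$ is at most
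\[
G_1\big((\ell_1+1)\beta+32d+9\big)=O\big(d(\log^2d)(\beta+d)\big).\qedhere
\]
\end{proof}

We return to jobs. Their weights may be of very different sizes, so an error in completed weight that is proportional to the largest weight would be of no use. We need an error that shrinks with the weights of the jobs that remain.

\begin{lemma}\label{lem:dates}
There is $R=O(m^2\log^42m)$ with the following property. Let $\omega(1)\ge\dots\ge\omega(\bar t)$ be integer powers of two. Let the unit mass of each job be spread over the dates $1,\dots,\bar t$, with cumulative mass $y_i(t)$, so that $\alpha_i\le\omega(t)$ whenever $i$ has positive mass at $t$. Then there are dates $t_i\in\{1,\dots,\bar t\}$ such that, for all $t\in\{1,\dots,\bar t\}$ and $j\in M$,
\begin{equation}\label{eq:dates}
\sum_{i:\,t_i\le t}p_i^j\le\sum_ip_i^jy_i(t)+R,\qquad\sum_{i:\,t_i\le t}\alpha_i\ge\sum_i\alpha_iy_i(t)-R\,\omega(t).
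\end{equation}
\end{lemma}

\begin{proof}
Let $d=m+1$.

\medskip
\noindent\textit{Case 1: Each job has mass $1/2$ at two dates.} We prove \eqref{eq:dates} with some $R_0=O(d^2\log^4d)$, and with the further property that $\alpha_i\le\omega(t_i)$ for all $i$.

An \emph{epoch} is a maximal interval of dates on which $\omega$ is constant. Let $\omega_e$ be its value on the $e$-th epoch, so that $\omega_{e+1}\le\omega_e/2$. List the halves of all jobs by date, and pair the two positions of each job. A half of job $i$ in epoch $e$ gets the vector $(p_i,\alpha_i/\omega_e)\in B$. We apply Proposition~\ref{pro:reloc} to each epoch separately, and collect all the tests and laminar families.

Write $\chi_i$ and $\xi_i$ for the coordinates at the earlier position of job $i$. Let $S_e$ be the set of jobs that have exactly one half before epoch $e$. For each $e$ we add a test with the $d$ equations
\[
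\sum_{i\in S_e}\xi_i\,(p_i,\alpha_i)=0
\]
and coefficient $\alpha_i/(16d\omega_e)$ at the earlier position of each $i\in S_e$. If the later half of $i$ is in epoch $e'$, then $\alpha_i\le\omega_{e'}$, and $i\in S_e$ implies $e\le e'$. So the new tests have burden at most $\frac1{16}\sum_{e\le e'}\omega_{e'}/\omega_e\le\frac18$.

Lemma~\ref{lem:signs}, with $w=O(\log d)$, gives a sign vector that selects one half of each job, passes all the tests and allows $\beta=O(d\log^2d)$. We relocate the selected halves within their epochs by Proposition~\ref{pro:reloc}, and give each job the date of its new position. Let $\kappa=O(d^2\log^4d)$ be the error bound of that proposition.

Since $\chi$ passes the new test of epoch $e$, there are $\xi\in[-1,1]^{S_e}$ and $S'_e\subseteq S_e$ with $\alpha(S'_e)\le16d\omega_e$ such that the error accumulated before epoch $e$ is
\[
\frac12\sum_{i\in S_e}\chi_i\,(p_i,\alpha_i)=\frac12\sum_{i\in S'_e}(\chi_i-\xi_i)\,(p_i,\alpha_i).
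\]
Its weight coordinate is at least $-16d\omega_e$. Its coordinate for machine $j$ is at most $\sum_{i\in S_e^+}p_i^j$, where $S_e^+=\{i\in S'_e:\chi_i=1\}$. The jobs of $S_e^+$ currently have dates before epoch $e$. We postpone each job of $\bigcup_eS_e^+$ to the last date of the latest epoch $e$ for which it belongs to $S_e^+$. This preserves $\alpha_i\le\omega(t_i)$.

Let $t$ be a date of epoch $e$. If $t$ is not its last date, the jobs of $S_e^+$ are no longer counted at $t$, so the excess on each machine is at most $\kappa$. If $t$ is its last date, the error at $t$ was the one accumulated before epoch $e+1$. The jobs of $S_{e+1}^+$ are no longer counted, so there is no excess. (At $t=\bar t$ the error is zero.) The weight postponed past $t$ is at most $\sum_{e'\ge e}16d\omega_{e'}\le32d\omega_e$. Thus the shortfall in weight at $t$ is at most $(\kappa+48d)\omega_e$, and we can take $R_0=\kappa+48d$.

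\medskip
\noindent\textit{Case 2: Arbitrary masses.} First perturb the positive masses to multiples of $2^{-b}$ that still add up to one for each job. For large $b$ this changes each machine sum by at most $1$ and each weight sum by at most $\omega(\bar t)$.

If $b\ge1$, each job has an even number of dates at which its mass is an odd multiple of $2^{-b}$. Pair these dates, and regard each pair as a separate job of Case~1 with data $(p_i,\alpha_i)$. For each pair, remove mass $2^{-b}$ from its two dates and put mass $2^{1-b}$ on the date given by Case~1. All masses become multiples of $2^{1-b}$, the hypothesis on $\omega$ is preserved, and the errors are those of Case~1 multiplied by $2^{1-b}$. Repeating until $b=0$ gives \eqref{eq:dates} with $R=2R_0+1$.
\end{proof}

\begin{theorem}\label{teo:dom}
There is $\gamma(m)=O(m^2\log^42m)$ such that, for every open shop problem with $\bar p=1$ and every fractional schedule $y$, some $s\in\mathcal S$ satisfies
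\[
\alpha\big(\{i\in N: C_i(s)\le t-1+\gamma(m)\}\big)\ge W_y(t)\qquad\text{for all } t\in\mathbb Z.
\]
\end{theorem}

\begin{proof}
We may assume that $y$ has the properties of Lemma~\ref{lem:eff}. Let $\bar t$ be the last date with positive mass. For $1\le t\le\bar t$, let $\omega(t)$ be the least integer power of two that is at least $\Delta_y(\max\{t-1,1\})>0$. Take the dates $t_i$ of Lemma~\ref{lem:dates}, and put $k=\lceil2R\rceil$.

Let $t\ge1$. If $t+k+1\le\bar t$, then by \eqref{eq:dates} and since $\Delta_y$ is non-increasing,
\[
\sum_{i:\,t_i\le t+k+1}\alpha_i\ge W_y(t+k+1)-2R\,\Delta_y(t+k)\ge W_y(t).
\]
Otherwise the left side is $\alpha(N)$, which is also at least $W_y(t)$. By \eqref{eq:cap}, \eqref{eq:dates} and Lemma~\ref{lem:list}, there is a schedule with $C_i(s)\le t_i+R+2(m-1)$ for all $i$. So we can take $\gamma(m)=k+R+2m$.
\end{proof}

\section{Non-emptiness of the core}\label{sec:core}
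The cost of a fractional schedule is defined as $\sum_{t=1}^n\varphi(t-1)\Delta_y(t)$. Minimizing it is a linear program in the masses, and we denote its value by $c^*$. The constraints \eqref{eq:cap} are redundant for $t\ge n$. By duality there are \emph{prices} $\pi_t^j\ge0$, for $j\in M$ and $1\le t<n$, such that
\begin{equation}\label{eq:dual}
c^*=\sum_{i\in N}u_i-\sum_{j,t}t\,\pi_t^j,\qquad u_i=\min_{t\ge1}\Big(\alpha_i\varphi(t-1)+\sum_{j\in M}p_i^j\sum_{t\le\tau<n}\pi_\tau^j\Big).
\end{equation}
Dates after $n$ do not affect the minimum, because $\varphi$ is non-decreasing. We define the \emph{price-based allocation} by
\[
x_i^\pi=c_i(s_0)-u_i+\sum_{j,t}\pi_t^j\,e_i^j(t)\qquad\text{for all } i\in N.
\]
Each player sells the machine time she owns and buys her cheapest completion date. We are now ready for the main result.

\begin{theorem}\label{teo:core}
Let $(N,v)$ be an open shop scheduling game with $m$ machines, costs $\alpha_i\varphi(C_i)$ with $\varphi$ non-decreasing, and admissible schedules that satisfy \eqref{eq:adm}. Let $h\ge\gamma(m)\bar p$, where $\gamma(m)=O(m^2\log^42m)$ is as in Theorem~\ref{teo:dom}. Then
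\[
x^\pi(T)\ge v(T)\quad\text{for all } T\subseteq N,\qquad\text{and}\qquad x^\pi(N)\le v_h(N).
\]
In particular, the core of $(N,v_h)$ is non-empty.
\end{theorem}

\begin{proof}
Let $s\in\mathcal{AS}(T)$, and use $t=\lceil C_i(s)\rceil$ in the definition of $u_i$. By Lemma~\ref{lem:endow},
\[
\sum_{i\in T}u_i\le c_T(s)+\sum_{j,\tau}\pi_\tau^j\sum_{i\in T:\,C_i(s)\le\tau}p_i^j\le c_T(s)+\sum_{j,\tau}\pi_\tau^j\sum_{i\in T}e_i^j(\tau).
\]
Hence $x^\pi(T)\ge c_T(s_0)-c_T(s)$, and so $x^\pi(T)\ge v(T)$.

Since $\sum_ie_i^j(t)\le t$, equation \eqref{eq:dual} gives $x^\pi(N)\le c_N(s_0)-c^*$. Apply Theorem~\ref{teo:dom} to a fractional schedule $y$ of cost $c^*$, and let $s$ be the resulting schedule. For every real threshold, the weight of the players for whom $C_i(s)-h$ is at most the threshold is no less than the weighted mass of $y$ at the dates $t$ for which $t-1$ is at most the threshold. Both distributions have total weight $\alpha(N)$, and $\varphi$ is non-decreasing. Therefore
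\begin{equation}\label{eq:final}
\sum_{i\in N}\alpha_i\varphi(C_i(s)-h)\le c^*,
\end{equation}
and $x^\pi(N)\le v_h(N)$. Adding non-negative amounts to $x^\pi$ until its total is $v_h(N)$ gives a core element.
\end{proof}

\begin{corollary}\label{cor:lin}
In Theorem~\ref{teo:core}, let $\varphi(t)=t$.
\begin{enumerate}[(i)]
\item A subsidy of $\gamma(m)\bar p\,\alpha(N)$ to the grand coalition makes the core non-empty.
\item There is $x$ with $x(N)=v(N)$ and $x(T)\ge v(T)-\gamma(m)\bar p\,\alpha(T)$ for all $T\subseteq N$.
\item For fixed $m$ and rational data, a schedule whose total cost exceeds the optimum by at most $\gamma(m)\bar p\,\alpha(N)$ can be found in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) restates the theorem. For (ii), charge the amount $x^\pi(N)-v(N)$ to the players in proportion to their weights.

For (iii), the inequalities $v(N)\le x^\pi(N)\le c_N(s_0)-c^*$ show that $c^*$ is at most the optimum. So the schedule in \eqref{eq:final}, with $h=\gamma(m)$, has the required cost, and it remains to check the running time. The fractional schedules come from linear programs, and Case~2 of Lemma~\ref{lem:dates} needs polynomially many bits. In Proposition~\ref{pro:reloc}, a task of stage $k\ge2$ exists only if $L_{k-1}\le r$. Hence there are $O(\log\log r)$ stages, polynomially many tasks, and radii $\rho_k$ of polynomial size. Volumes, centroids and bases are computed for polytopes in fixed dimension. Lemma~\ref{lem:signs} computes one vertex of a polytope at each step, and so does the proof of (c) in \citet{bg81}.
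\end{proof}

\section{Necessity of the subsidy}\label{sec:lower}
We finish with a family of games in which a subsidy proportional to $\bar p\,\alpha(N)$ is needed, however many players there are. It uses the most restrictive admissibility notion of \citet{acs21}, under which outsiders keep both their predecessors and their starting times. It therefore applies to every more permissive notion as well.

\begin{proposition}\label{pro:lower}
Let $m\ge6$ and $n=3k+3$ with $k\ge6$. There is an open shop scheduling game with $\varphi(t)=t$, unit weights and $\bar p=2$ in which every $x$ with $x(T)\ge v(T)$ for all $T\subset N$ satisfies
\[
x(N)\ge v(N)+\frac{n-72}{6}.
\]
\end{proposition}

\begin{proof}
Name six of the machines $j$ and $j'$, for $j\in\{1,2,3\}$ taken modulo $3$. For each $j$ there is a group $N_j$ of $k$ players. Three of them are \emph{short} and have a unit operation on $j'$. The other $k-3$ are \emph{regular} and have unit operations on $j$ and $j'$. There is also a \emph{special} player $a_j$, with operations of length $2$ on $j$ and $j+1$. All remaining operations have length $1/(mn^2)$.

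The initial schedule first processes these tiny operations one at a time, which takes at most $1/n$ time units. Counting time from the end of this phase, it continues as follows, with the regular players in the same order on both machines:
\begin{center}
\begin{tabular}{c|c|c|c|}
\cline{2-4}
$j$ & regular, $[0,k-3]$ & $a_j$, $[k-3,k-1]$ & $a_{j-1}$, $[k-1,k+1]$\\ \cline{2-4}
$j'$ & short, $[0,3]$ & regular, $[3,k]$ & \\ \cline{2-4}
\end{tabular}
\end{center}
Thus $c_N(s_0)\le\frac32k(k+1)+3(k+1)+1$.

Let $T_j=N_j\cup N_{j+1}\cup\{a_j,a_{j+1}\}$. This coalition can process $a_j$ in $[0,2]$ on machine $j$ and in $[2,4]$ on machine $j+1$. The regular operations that $a_j$ overtakes are delayed by two units, and still end before their operations on the primed machines begin. The operation of $a_{j+1}$ on machine $j+1$ moves to $[k+1,k+3]$. No outsider changes her predecessors or starting times. Player $a_j$ gains $k-3$ and player $a_{j+1}$ loses $2$, so $v(T_j)\ge k-5$. Each player belongs to exactly two of the three coalitions, and hence $x(N)\ge\frac32(k-5)$.

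To bound $v(N)$, take any schedule and a time in $[t,t+1)$, where $t\in\{0,\dots,k-1\}$. Because of machine $j'$, at most $t$ players of $N_j$ have finished. If both special players that use machine $j$ have finished, then at most $t-4$ regular players of $N_j$ have, so at most $t-1$ players of $N_j$ have. Every two special players share one of the machines $1,2,3$. It follows that at most $3t+1$ players have finished in total. The sum of completion times is therefore at least
\[
\sum_{t=0}^{k-1}(n-3t-1)=\frac{3k^2+7k}{2},
\]
which gives $v(N)\le k+4$. Hence $x(N)-v(N)\ge(k-23)/2=(n-72)/6$.
\end{proof}

For linear costs and each fixed $m\ge6$, the worst-case subsidy thus has order exactly $\bar p\,\alpha(N)$. We do not know the best dependence on $m$. Nor do we know whether a head start independent of $n$ suffices when the function $\varphi$ differs from player to player.

\end{document}
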